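# Lower bounds for the multiobjective projected gradient method with arbitrary nonnegative steplengths and a fixed number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** For one smooth convex objective, well chosen steplengths improve the $O(1/N)$ error of the gradient method by a power of $N$. We prove that the possible gain in the exponent vanishes exponentially fast with the number $r$ of objectives. Let $r\ge4$, let $p>1/(1-(2/3)^{r-3})$ and let $N$ be large. We construct an unconstrained problem with $r$ convex objectives, $L$-Lipschitz gradients and an initial level set of radius at most $R$, in dimension polynomial in $N$. On it, the first $N$ iterates have error at least $LR^2N^{-p}$ for every sequence of nonnegative steplengths. The bound therefore covers spectral, adaptive and random steplengths, with or without a line search. In particular, with seven objectives no such rule attains the scalar silver rate.

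**Keywords** Multiobjective optimization · Projected gradient methods · Nonmonotone line search · Long steps · Lower complexity bounds

## 1 Introduction

This paper concerns the multiobjective problem

$$\text{Minimize } F(x)\ \text{ subject to } x\in C, \tag{1}$$

where $C\subseteq\mathbb R^n$ is closed and convex, and $F_1,\dots,F_r$ are convex with $L$-Lipschitz gradients. A feasible point is weakly Pareto optimal when no feasible point improves all objectives strictly. Following [17], we measure the error by

$$u(x)=\sup_{x'\in C}\ \min_{1\le i\le r}\{F_i(x)-F_i(x')\},$$

which vanishes exactly at these points.

The steepest descent method of Fliege and Svaiter [8] and the projected gradient method (PGM) of Graña Drummond and Iusem [9] are the basic algorithms for (1). Fazzio and Schuverdt [7] equipped PGM with a variable steplength and the nonmonotone line search of Zhang and Hager [20], and proposed the spectral choice [2] of that steplength for further study. Related methods appear in [3,13,14]. Behind these proposals lies a question: how much can freedom in the steplength speed up the multiobjective method?

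For $r=1$ it gains a power of $N$. The silver schedule of Altschuler and Parrilo [1] has error $O(N^{-\log_2(1+\sqrt2)})$, with $\log_2(1+\sqrt2)\approx1.2716$; see also [10]. After the lower bounds in [12,19], Jeong and Hong [11] proved this rate optimal among predetermined schedules. Divilkovskiy [5] then reached the exponent $1.275$ with an adaptive rule.

For $r\ge2$, a constant steplength gives $u(x^N)=O(1/N)$ [17], and momentum gives $O(1/N^2)$ [18]. Sampaio [16] obtains multiobjective lower bounds by embedding scalar problems, a technique that cannot separate $r>1$ from $r=1$. For unrestricted adaptive steplengths, the best published lower bound on $u$ that we know is the scalar one, of order $N^{-2}$ [15].

We prove that, with $r\ge4$ objectives, no rule for choosing nonnegative steplengths guarantees a rate $O(N^{-p})$, uniformly in the dimension, with

$$p>p_r:=\frac1{1-(2/3)^{r-3}}.$$

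For example, $p_7=81/65\approx1.246$, $p_{10}\approx1.062$ and $p_{15}\approx1.008$. Thus seven objectives are strictly harder than one, and no exponent above $1$ can be guaranteed for all $r$. The hard problem depends on $N$ but is fixed before the steplengths are chosen, so even complete knowledge of the problem does not help. All but one of its objectives differ from each other by linear functions.

The construction borrows Huber functions, which are standard in worst-case analysis [4,6], and a variant of Nesterov's chain function [15]. The scalar lower bounds [11,12,19] fit the function to a schedule known in advance. Here we use objectives that differ by linear terms to make some coordinates move in one direction only, and from these we build a problem that reacts to any schedule.

Section 2 states the algorithm and two preliminary facts. Section 3 constructs the problem, Section 4 proves the lower bound, and Section 5 lists what remains open.

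**Notation** The norm is Euclidean, vector inequalities are componentwise, and $z_+=\max\{z,0\}$. The Huber function $\varphi_a(z)$ equals $z^2/2$ for $|z|\le a$ and $a|z|-a^2/2$ otherwise, and $\varphi=\varphi_1$. Constants in $O(\cdot)$ do not depend on $N$.

## 2 The projected gradient method with arbitrary steplengths

### 2.1 The algorithm

**Algorithm 2.1.** Let $x^0\in C$ and $k=0$.

1. Choose $\beta_k>0$ and compute
$$v^k=\operatorname*{argmin}_{v\in C-\{x^k\}}\ \beta_k\max_i\nabla F_i(x^k)^Tv+\tfrac12\|v\|^2 .$$
2. Choose $\alpha_k\in[0,1]$, set $x^{k+1}=x^k+\alpha_kv^k$, increase $k$ by one and go to Step 1.

The method of [7] is the case in which $\beta_k$ is safeguarded and $\alpha_k$ passes the Zhang–Hager test. We impose neither condition.

Our examples have $C=\mathbb R^n$. The iteration is then

$$x^{k+1}=x^k-h_k\,g(x^k),\qquad h_k=\alpha_k\beta_k\ge0, \tag{2}$$

where $g(x)$ is the element of least norm in the convex hull of the gradients $\nabla F_i(x)$ [8]. It is the only element of that hull satisfying $\nabla F_i(x)^Tg(x)\ge\|g(x)\|^2$ for all $i$.

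Suppose that the level set $\{x:F(x)\le F(x^0)\}$ lies within distance $R$ of $x^0$. Then $h_k=1/\ell$, with $\ell>L$, gives $u(x^N)\le\ell R^2/(2N)$ [17, Theorem 5.2].

The usual nonmonotone line searches, including that of [7], never leave this level set. For such rules a variant of the imbalanced example of Chen, Tang and Yang [3] already shows that the order $1/N$ is optimal.

**Proposition 1** *Let $\mu=1/(8N+1)$, $F_1(x)=\frac12\|x-e_1\|^2$, $F_2(x)=\frac\mu2\|x-e_2\|^2$ and $x^0=0\in\mathbb R^2$, so that $L=1$ and $R=\sqrt2$ are admissible. If the iterates (2) satisfy $F(x^k)\le F(x^0)$ for all $k\le N$, then $u(x^k)\ge\mu/32$ for all $k\le N$.*

*Proof* On the level set, $2(x-e_1)^T(x-e_2)=\|x-e_1\|^2+\|x-e_2\|^2-2\le0$. Hence $\nabla F_1^Tg=\nabla F_2^Tg=\|g\|^2$, and step $l$ increases $F_1-F_2$ by exactly $\frac{1-\mu}2\|x^{l+1}-x^l\|^2$. Therefore

$$\frac{1-\mu}{2N}\|x^k\|^2\le\frac{1-\mu}2\sum_{l<k}\|x^{l+1}-x^l\|^2\le F_2(0)-F_2(x^k)\le\mu\|x^k\|,$$

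so $\|x^k\|\le1/4$. Comparing $x^k$ with $(1/2,1/2)$ gives the claim. □

The difficult case is that of steps that may raise the objectives by any amount. The rest of the paper treats this case.

### 2.2 One-way coordinates

Let $J=r-3$, let $f$ be convex and differentiable, and let $s_0,\dots,s_J$ be some of the coordinates of $x$. Assume that $\sum_j(\partial f/\partial s_j)_+\le M$ everywhere. Our $r$ objectives are

$$f,\qquad f-Ms_j\quad(0\le j\le J),\qquad F_r=2f+\tfrac12\sqrt{1+\|x\|^2}. \tag{3}$$

Let $\hat g(x)$ be $\nabla f(x)$ with each component $\partial f/\partial s_j$ replaced by $\min\{\partial f/\partial s_j,0\}$. Along $-\hat g$, the coordinates $s_j$ can only increase.

**Lemma 1** *Suppose that $x'$ satisfies $s_j'\ge s_j$ for all $j$, and that $\Delta:=f(x)-f(x')\ge\frac12\|x-x'\|>0$. Then $g(x)=\hat g(x)$, $\|g(x)\|\ge1/2$ and $u(x)\ge\Delta$.*

*Proof* The convex hull of the first $r-1$ gradients consists of the vectors $\nabla f-\sum_j\lambda_j\nabla s_j$ with $\lambda\ge0$ and $\sum_j\lambda_j\le M$. Its element of least norm is $\hat g$. By convexity,

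$$\hat g^T(x-x')\ge\nabla f^T(x-x')\ge\Delta,$$

so $\|\hat g\|\ge1/2$. Since $\nabla f^T\hat g=\|\hat g\|^2$, we get $\nabla F_r^T\hat g\ge2\|\hat g\|^2-\frac12\|\hat g\|\ge\|\hat g\|^2$. Thus $g=\hat g$. Finally, every objective in (3) decreases by at least $\Delta$ from $x$ to $x'$. □

## 3 Construction of the problem

We call $\tau_k=h_0+\dots+h_{k-1}$ the *time* of index $k$. A clock coordinate keeps the error large until a time $T\gg N$, so a successful run needs long steps. The coordinate $s_0$ records failure: once it is large, the error stays large through iteration $N$.

Each remaining $s_j$ operates one *stage* and produces a variable $\sigma$ that rises quickly and falls slowly. When $\sigma$ crosses a threshold, a group of coordinates starts moving toward a wall. A long step carries one of them through the wall. This pushes $\sigma$ over the next threshold and starts a faster group, and the last group pushes $s_0$.

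To avoid failure, a run with steps at most $H$ must contain long stretches with steps at most about $H^{2/3}$. The next stage repeats the argument inside these stretches.

### 3.1 Walls

Given a *strength* $d>0$ and *positions* $c_1,\dots,c_Q>0$, define a *wall* by

$$B(y,\sigma)=\varphi_d\big(\operatorname{dist}((y,\sigma),K)\big),\qquad K=\{(y,\sigma):y_i\le c_i+\sigma\text{ for all }i\}.$$

**Lemma 2** *The function $B$ is convex with $1$-Lipschitz gradient. The numbers $\lambda_i=\partial B/\partial y_i$ are nonnegative, and $-\partial B/\partial\sigma=\sum_i\lambda_i\le d$. Moreover:*

*(a) $\lambda_i=0$ if $y_i\le c_i+\sigma$;*

*(b) $\sum_i\lambda_i\ge d/\sqrt2$ if $y_i\ge c_i+\sigma+2d$ for some $i$.*

*Proof* The function $B$ is the Moreau envelope of $d\operatorname{dist}(\cdot,K)$. Its gradient has norm $\min\{d,\operatorname{dist}\}$ and is a nonnegative multiple of $(y,\sigma)-P_K(y,\sigma)$. Hence it equals $\sum_i\lambda_i(e_i,-1)$ with $\lambda\ge0$, and $\lambda_i>0$ only if constraint $i$ is active at the projection. Projection does not increase $y_i$ or decrease $\sigma$, and it decreases $y_i$ when $\lambda_i>0$. This gives (a). In case (b) the distance exceeds $d$, so $d^2=\|\nabla B\|^2\le2(\sum_i\lambda_i)^2$. □

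### 3.2 The function $f$

Fix $r\ge4$ and $p>p_r$, and put $\theta=(2/3)^J$. Choose $p_0\in(p_r,p)$, and set $T=N^{p_0}$ and $\omega=T^{4/m}$. Since $p_0(1-\theta)>1$, we can fix an integer $m=m(r,p)$ so large that

$$\omega^{6J+19}N\le T^{1-\theta},\qquad\omega^{19}T\le N^p,\qquad\omega^{60}\le T^\theta. \tag{4}$$

From now on $N$ is sufficiently large. In particular, $\omega$ exceeds any fixed multiple of $\log T$. Define

$$H_1=T/\omega^7,\qquad H_{j+1}=\omega^6H_j^{2/3},\qquad V=T^4,\qquad S=T/\omega^9,\qquad d_0=\omega S .$$

Since $H_j/\omega^{18}=(T/\omega^{25})^{(2/3)^{j-1}}$, we have

$$T^\theta\le H_{J+1}\le\omega^{18}T^\theta,\qquad H_j\ge\omega^{14}H_{j+1}\quad(1\le j\le J). \tag{5}$$

We take $f=f_0+f_1+\dots+f_J$ and $x^0=0$.

**The term $f_0$.** Its coordinates are the clock $t$, the coordinate $s_0$, and vectors $w\in\mathbb R^{Q_0}$ and $\zeta\in\mathbb R^{N+1}$, where $Q_0=\lceil\omega^8\rceil$. With $a=S/\sqrt{N+1}$ and $\zeta_{N+2}:=0$, let

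$$f_0=\frac{(t-16T)^2}{32T}+\sum_{i=1}^{Q_0}\varphi\big((2T-w_i)_+\big)+B_0(w,s_0)+\sum_{i=1}^{N+1}\varphi_a\Big(\frac{s_0}{\sqrt{N+1}}-\zeta_i+\zeta_{i+1}\Big).$$

The wall $B_0$ has strength $d_0$ and positions $c_i=id_0$. We call the last sum the *chain*.

**The stage $f_j$, $1\le j\le J$.** We omit the index $j$ where possible. Put

$$H=H_j,\qquad W=\omega^6H,\qquad\nu=\frac1{\omega H},\qquad\rho=\frac1{\omega^5H},\qquad Q=\lceil\omega^{-4}H^{1/3}\rceil .$$

The stage has $m$ *levels*. Level $\ell$ has the parameters

$$\gamma_\ell=T^{-3}\omega^\ell,\qquad\Gamma_\ell=\gamma_\ell H^{1/6},\qquad A_\ell=\omega\gamma_\ell H^{2/3},\qquad d_\ell=\omega^4A_\ell ,$$

and a wall $B_\ell$ with strength $d_\ell$ and positions $c_i=\gamma_\ell H+id_\ell$, $1\le i\le Q$. Direct substitution gives

$$\begin{gathered}\nu,\rho\ge1/T,\qquad Q\gamma_\ell^2\le2\omega^{-4}\Gamma_\ell^2,\qquad\Gamma_\ell^2/\nu=A_\ell^2/\omega,\qquad A_1\le T^{-2},\\ \gamma_\ell\le d_\ell=\gamma_\ell H_{j+1}/\omega\le\gamma_\ell H\le T^2,\qquad Qd_\ell\ge\omega\gamma_\ell H,\qquad d_m\ge d_0 .\end{gathered} \tag{6}$$

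The coordinates of the stage are $s_j$ and $z_j$, together with $b_\ell\in\mathbb R$ and $y_\ell\in\mathbb R^Q$ for each level. We use the abbreviations

$$\sigma=s_j-\sqrt\rho\,z_j,\qquad\xi_\ell=\nu b_\ell/\Gamma_\ell,\qquad Y_\ell=\nu y_\ell/\gamma_\ell .$$

Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\chi$ be the $8W$-periodic function given on $[0,8W]$ by $\chi(t)=G(t-3W+1)-G(t-7W+1)$. It equals $0$ on $[0,3W]$ and $1$ on $[3W+1,7W]$. Set

$$G_1=\chi(t),\qquad G_\ell=G(\sigma/A_\ell)\quad(\ell\ge2),\qquad E_\ell=G_\ell-\xi_\ell .$$

Level $\ell$ is *on* when $G_\ell=1$. The variable $\xi_\ell$ follows $G_\ell$ with a delay, so $E_\ell$ measures the recent change of $G_\ell$.

Let $P(\sigma)$ equal $\varphi_V(\sigma)$ for $\sigma\ge0$ and $\rho\varphi_V(\sigma)$ for $\sigma<0$. Finally, define

$$U_\ell(E,y)=\frac{\Gamma_\ell^2}\nu\varphi(E)+\frac{\gamma_\ell^2}\nu\sum_{i=1}^Q\varphi\Big(E-\frac{\nu y_i}{\gamma_\ell}\Big)+\nu\sum_{i=1}^Q\varphi_V(y_i),$$

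$$f_j=P(\sigma)+\sum_{\ell=1}^mU_\ell(E_\ell,y_\ell)+\sum_{\ell=1}^{m-1}B_\ell(y_\ell,\sigma)+B_m(y_m,s_0).$$

**Lemma 3** *The function $f$ is nonnegative and convex, $\nabla f$ has Lipschitz constant $O(1)$, and $f(0)\le3\omega^8T$. The assumption of Section 2.2 holds with $M=2rV$.*

*Proof* Each $U_\ell$ is convex in $(E,y)$, and (6) gives

$$|\partial U_\ell/\partial E|\le2A_\ell^2/\omega. \tag{7}$$

Restrict $f$ to a line with unit direction, and denote derivatives along it by dots. The restriction has a locally Lipschitz derivative. Almost everywhere, the only possibly negative contributions to its second derivative are the terms $(\partial U_\ell/\partial E)\ddot G_\ell$.

For $\ell\ge2$, such a term is $O(\dot\sigma^2/\omega)$ and vanishes unless $\sigma\in[A_\ell,2A_\ell]$. There it is dominated by $P''(\sigma)\dot\sigma^2=\dot\sigma^2$. For $\ell=1$, it is $O(T^{-4}\dot t^2)$ and is dominated by the clock term $\dot t^2/(16T)$. Hence $f$ is convex.

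The remaining contribution of $U_\ell$ is at most $2(\Gamma_\ell^2/\nu)\dot E_\ell^2+3\nu\|\dot y_\ell\|^2=O(1)$. The chain contributes at most $9$, and the other terms contribute $O(1)$. This proves the Lipschitz bound.

At the origin the stages, the walls and the chain vanish, so $f(0)\le8T+2TQ_0\le3\omega^8T$. Finally, $\partial f/\partial s_0\le S$ and $\partial f/\partial s_j\le2V$ for $j\ge1$, by Lemma 2 and (7). □

## 4 Complexity analysis

Fix any nonnegative $h_0,\dots,h_{N-1}$ and consider the iteration

$$x^{k+1}=x^k-h_k\hat g(x^k),\qquad x^0=0. \tag{8}$$

We show at the end that it coincides with (2). Every quantity that is linear in $x$ changes in step $k$ by $h_k$ times its *velocity* at $x^k$. We first list these velocities, omitting $\ell$ where possible.

**(V1)** By (6), $\xi$ has velocity $\nu\varphi'(E)$, up to an error of modulus at most $2\nu\omega^{-4}$.

**(V2)** The coordinate $y_i$ has velocity $\gamma\varphi'(E-Y_i)-\nu\varphi_V'(y_i)-\lambda_i$, with $\lambda_i\in[0,d]$ as in Lemma 2.

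**(V3)** The variable $\sigma$ has velocity $\Phi_++\rho\Phi$, where $\Phi=-\partial f/\partial\sigma=\Phi_0+\Lambda$. Here $\Lambda\in[0,mT^2]$ is the sum of all $\lambda_i$ of the levels $\ell<m$. For $\sigma<0$ we have $\Phi_0=\rho\min\{|\sigma|,V\}$. For $\sigma\ge0$, (7) gives
$$-\tfrac32\min\{\sigma,V\}\le\Phi_0\le-\tfrac12\min\{\sigma,V\},$$
and $\Phi_0=-V$ when $\sigma\ge V$.

**(V4)** The clock has velocity $-\partial f/\partial t=1-t/(16T)+O(T^{-4})$. This lies in $[1/2,2]$ whenever $0\le t\le7T$. Hence $0\le t^k\le2\tau_k$ as long as $\tau_k\le2T$.

**(V5)** The coordinate $s_0$ is nondecreasing. Suppose that $0\le s_0\le3S$, and that one of the walls attached to $s_0$, of strength $d\ge d_0$, has an argument with $y_i\ge c_i+3d$. Then Lemma 2(b) gives $-\partial f/\partial s_0\ge d/\sqrt2-S\ge d_0/2\ge2S$.

### 4.1 Blocks

Long steps may throw the variables of a stage far away. We first show that they return.

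Associate a pair (threshold, speed) with each stage variable: $(V,\nu V)$ with $y_i$, $(V,\rho V)$ with $\sigma$, and $(2,\nu)$ with $\xi$. The *excess* of a variable is the amount by which its modulus exceeds the threshold, divided by the speed. Let $e^k\ge0$ be the largest excess over all stages at index $k$.

**Lemma 4** *For every $k$, $e^{k+1}\le\max\{e^k-h_k/2,\ 2h_k\}$.*

*Proof* Use (V1)–(V3) and $\nu V,\rho V\ge T^3$. The velocity of each variable is at most twice its speed in modulus. Beyond the threshold, the velocity points toward zero and is at least half the speed in modulus. So a variable that starts beyond its threshold and keeps its sign either loses at least $h_k/2$ of excess or ends with none. In every other case its new excess is at most $2h_k$. □

The *duration* of an index interval $[k_1,k_2]$ is $\tau_{k_2}-\tau_{k_1}$. We call the interval a *$j$-block* if

$$\tau_{k_2}\le2T,\qquad e^{k_1}\le2H_j,\qquad h_k\le H_j\quad(k_1\le k<k_2).$$

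By Lemma 4, throughout a $j$-block the variables of stage $j$ satisfy $|y_i|\le2V$, $|\sigma|\le2V$ and $|\xi|\le3$.

Say that index $k$ is a *contact* if $\lambda_i>0$ for some $i$ and some level of stage $j$. In a $j$-block, (V3) gives

$$\sigma^{k+1}\ge(1-2\rho h_k)\sigma^k\ \text{ if }\sigma^k\ge0,\qquad\sigma^{k+1}\ge(1-\rho h_k/2)\sigma^k\ \text{ if }\sigma^k<0. \tag{9}$$

If $k$ is not a contact, it also gives

$$\sigma^{k+1}\le(1-\rho h_k/4)\sigma^k\ \text{ if }\sigma^k\ge0,\qquad\sigma^{k+1}\le0\ \text{ if }\sigma^k<0. \tag{10}$$

Stage $j$ is *at rest* if, for all $\ell$ and $i$,

$$\sigma\ge-\gamma_1,\qquad|\xi_\ell|\le\omega^{-3},\qquad|Y_{\ell,i}|\le\omega^{-3},\qquad|y_{\ell,i}-y_{\ell,Q}|\le d_\ell .$$

The next lemma shows that no choice of steps can keep a stage disturbed while its clock signal is off.

**Lemma 5** *Suppose that $\chi(t^k)=0$ at all indices of a $j$-block of duration at least $W$. Then stage $j$ is at rest at the last index of the block.*

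*Proof* Put $D=\omega^2H$. We use the following comparison. Suppose that $z^{k+1}\le\Psi_k(z^k)$, where $\Psi_k$ is nondecreasing and $\Psi_k(z)\le(1-\nu h_k/8)z$ for $z\ge\bar z\ge T^{-10}$ in the relevant range. Suppose also that $z\le T^{10}$ initially. Then $z^k\le\bar z$ once time $D$ has elapsed, because $\exp(-\nu D/8)\le T^{-20}$.

*Step 1.* By (9), $\sigma\ge-\gamma_1$ from the moment when time $W/4$ has elapsed. We consider only indices from that moment on. By Lemma 2(a), a contact at level $\ell$ now requires $y_i>\gamma_\ell H$, that is, $Y_i>1/\omega$, for some $i$.

*Step 2.* Let $k$ be a contact at level $\ell$, at least time $3D$ after that moment. We claim that there are indices $k'<k''\le k$, with times in $[\tau_k-3D,\tau_k]$, such that

$$G_\ell^{k''}-G_\ell^{k'}>\omega^{-2}.$$

Suppose not. On this range of indices, let $\underline G$ be the running minimum of $G_\ell$. It is nonincreasing, and $\underline G\le G_\ell\le\underline G+\omega^{-2}$. By (V1), the quantity $X=\underline G-\xi\le4$ satisfies

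$$X^{l+1}\le X^l-\nu h_l\big(\varphi'(X^l)-2\omega^{-4}\big).$$

After time $D$ we therefore have $X\le\omega^{-3}$, and so $E\le2\omega^{-2}$. Now apply the comparison to (V2), dropping the term $-\lambda_i$. After a further time $D$, it gives $Y_i\le2\omega^{-2}$ for all $i$. This contradicts the contact at $k$.

Since $G_1=0$, the level in the claim has $\ell\ge2$. For these levels $G_\ell$ is a nondecreasing Lipschitz function of

$$\Pi=\log\max\{\sigma,A_2\},$$

with an absolute Lipschitz constant. Hence $\Pi$ increases by at least $c\omega^{-2}$ from $k'$ to $k''$, for an absolute constant $c>0$.

*Step 3.* By (9), $\Pi$ decreases by at most $3\rho h_l$ in step $l$. By (10), it can increase only at a contact. Its range has length $O(\log T)$.

Divide the indices into consecutive intervals with durations in $[7D,8D]$. Suppose that one of them contains a contact at least time $3D$ after its beginning. By Step 2, the net increase of $\Pi$ over this interval is at least

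$$c\omega^{-2}-24\rho D=c\omega^{-2}-24\omega^{-3}\ge c\omega^{-2}/2 .$$

So one of the first $O(\omega^2\log T)$ intervals contains no such contact. These intervals have total duration less than $W/4$.

After that interval there are no further contacts. Indeed, the first one would be preceded by a time $3D$ without contacts, during which $\Pi$ cannot increase. This contradicts Step 2.

*Step 4.* By (10), after another time $W/4$ we have $\sigma\le A_2$, so all $G_\ell$ vanish. The comparison, applied to $\pm\xi$, gives $|\xi|=|E|\le\omega^{-3}$ after time $D$. Applied to $\pm Y_i$, it gives $|Y_i|\le\omega^{-3}$ after another time $D$.

From then on (V2) is linear, and each step multiplies $y_i-y_Q$ by $1-2\nu h_l$. After a third time $D$ we have $|y_i-y_Q|\le d$. The total time used is less than $W$, and all these bounds persist to the end of the block. □

**Lemma 6** *Let $1\le j\le J$. Consider a $j$-block of duration $\mathcal D\ge64W$ on which $s_0<2S$. It contains $(j+1)$-blocks with no steps in common, each of duration at least $H_j$, whose total duration is at least $\mathcal D/(32\omega^6)$.*

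*Proof* By (V4), the clock covers at least $\mathcal D/(16W)-2\ge\mathcal D/(32W)$ complete periods of $\chi$ during the block. It suffices to find, in each such period, one $(j+1)$-block of duration at least $H$.

Fix a period. Its indices with clock phase in $[0,3W]$ form a $j$-block of duration at least $(3W-4H)/2\ge W$. By Lemma 5, the stage is at rest at the last of them. Measure time $\tau$ from that index, and put $\Delta_\ell=20^\ell H$. We consider only indices with $\tau\le\Delta_{m+1}$.

By (V4), these indices lie in the same period, and level $1$ is on for $\Delta_1\le\tau\le\Delta_{m+1}$. By (9), $\sigma\ge-\gamma_1$ throughout.

We have $\nu\Delta_{m+1}=O(1/\omega)$ and $c_Q\ge\omega\gamma H$. So (V1), (V2) and induction on the index give, at every level,

$$|\xi|\le\tfrac18,\qquad|Y_Q|\le\tfrac18,\qquad\lambda_Q=0,\qquad|y_Q|\le\gamma(H+2\tau). \tag{11}$$

In particular, $y_Q$ has velocity at least $\gamma/2$ whenever its level is on.

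Suppose that level $\ell$ is on for $\Delta_\ell\le\tau\le\Delta_{m+1}$. Up to the first index with $\tau\ge\Delta_\ell$, (11) gives $|y_Q|\le3\gamma\Delta_\ell$. Afterwards $y_Q$ is nondecreasing. For $\tau\ge14\Delta_\ell$,

$$y_Q\ge-3\gamma\Delta_\ell+\tfrac\gamma2(13\Delta_\ell-H)\ge3\gamma\Delta_\ell ,$$

so $y_Q$ is then at least as large as all its values since $\tau=0$. Consider the steps that start at times in $[14\Delta_\ell,15\Delta_\ell]$.

*Case 1: all these steps are at most $H_{j+1}$.* They form an interval of duration at least $19H$. By Lemma 4, $e\le2H_{j+1}$ after time $4H$ in this interval. The remainder is the required $(j+1)$-block.

*Case 2: one of them has $h_k>H_{j+1}$.* Since $\gamma H\le y_Q^k\le\omega\gamma H/8$, there is an $i$ with

$$y_Q^k+2d\le c_i<y_Q^k+3d .$$

We claim that $\lambda_i=0$ and $|y_i-y_Q|\le d$ through index $k$. The inequality holds at $\tau=0$. Whenever it holds, $y_i\le y_Q^k+d\le c_i-d\le c_i+\sigma$, so $\lambda_i=0$. (For $\ell=m$, read $s_0\ge0$ in place of $\sigma$.) Then $y_i$ and $y_Q$ are updated by the same map, whose slope lies in $[0,1]$, and the inequality is preserved.

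This argument includes step $k$. Hence, by (6),

$$y_i^{k+1}\ge y_Q^k+\tfrac12\gamma H_{j+1}-d=y_Q^k+(\tfrac\omega2-1)d\ge c_i+5d .$$

Let $k'$ be the first index at least one time unit after $k+1$. Its time is at most $15\Delta_\ell+2H+1\le\Delta_{\ell+1}$. At the indices $k+1\le l<k'$ we have $|Y_i|\le1$, and the velocity of $y_i$ is at most $d+2\gamma\le2d$ in modulus. Thus $y_i^l\ge c_i+3d$.

If $\ell=m$, then (V5) gives $s_0^{k'}\ge2S$, contrary to the hypothesis. So $\ell<m$.

At each of these indices with $\sigma<4A_{\ell+1}$, we have $\sigma\le d$, because $A_{\ell+1}=d/\omega^3$. Lemma 2(b) and (V3) then give

$$\Phi\ge d/\sqrt2-8A_{\ell+1}\ge d/2 .$$

Since $d/2-\gamma_1\ge4A_{\ell+1}$, the variable $\sigma$ reaches $4A_{\ell+1}$ by index $k'$. By (9) and $\rho\Delta_{m+1}\le1/4$, it then stays at least $2A_{\ell+1}$ until time $\Delta_{m+1}$. Hence level $\ell+1$ is on for $\Delta_{\ell+1}\le\tau\le\Delta_{m+1}$.

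Starting from $\ell=1$, Case 2 passes to the next level and is impossible at level $m$. So Case 1 occurs at some level. □

### 4.2 The lower bound

**Proposition 2** *For every $k\le N$, the iterate $x^k$ of (8) admits a point $x'$ with $s_j'\ge s_j^k$ for all $j$ and*

$$f(x^k)-f(x')\ge\tfrac12\max\{T,\|x'-x^k\|\}.$$

*Proof* We distinguish three cases.

*(i) $\tau_k<T$.* Then $0\le t^k\le2T$. By (V4), increasing $t$ by $T$ decreases $f$ by at least $T/2$.

*(ii) $s_0^k\ge2S$.* For $i\ge2$, the derivative $\partial f/\partial\zeta_i$ vanishes when $\zeta_{i-1}=\zeta_i=\zeta_{i+1}=0$. By induction, $\zeta_i^k=0$ for $i>k$. In particular, $\zeta_{N+1}^k=0$.

Add $a$ to all of $\zeta_1,\dots,\zeta_{N+1}$. This is a displacement of length $S$, and it changes only the last term of the chain. The argument of that term is at least $2a$ and decreases by $a$. So $f$ decreases by $a^2=S^2/(N+1)$, which is at least $T\ge S$ by (4).

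*(iii) $\tau_k\ge T$ and $s_0^k<2S$.* Let $k_0\le k$ be the first index with $\tau_{k_0}\ge T$.

Suppose first that all steps before $k_0$ are at most $H_1$. Then $[0,k_0]$ is a $1$-block of duration at least $T\ge64\omega^6H_1$, and $s_0<2S$ on it. By (5), each $(j+1)$-block supplied by Lemma 6 has duration at least $64\omega^6H_{j+1}$. We may therefore apply the lemma successively for $j=1,\dots,J$.

We obtain $(J+1)$-blocks with no steps in common and total duration at least $T/(32\omega^6)^J$. Counting their steps and using (4) and (5) gives

$$k_0\ge\frac T{(32\omega^6)^JH_{J+1}}\ge\frac{T^{1-\theta}}{32^J\omega^{6J+18}}>N,$$

a contradiction.

Hence $h_l>H_1=\omega d_0$ for some $l<k_0$. Choose a position of $B_0$ with $\tau_l<c_i\le\tau_l+d_0$. By Lemma 2(a), $w_i$ has velocity $1$ through index $l$. Therefore

$$w_i^{l+1}=\tau_l+h_l\ge c_i+5d_0 .$$

The velocity of $w_i$ is never below $-d_0$. So $w_i\ge c_i+3d_0$ at all indices from $l+1$ on whose time is less than $\tau_{l+1}+1$.

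If $\tau_k\ge\tau_{l+1}+1$, then (V5) gives $s_0^k\ge2S$, which is excluded. Thus $w_i^k\ge c_i+3d_0$. By (V5) and (4), increasing $s_0$ by $S$ decreases $f$ by at least $Sd_0/2\ge T$. □

We can now prove the main result.

**Theorem 1** *Let $r\ge4$ and $p>p_r=1/(1-(2/3)^{r-3})$. There is $N_0=N_0(r,p)$ with the following property. For all $N\ge N_0$ and $L,R>0$, there are a dimension $n$, polynomial in $N$, convex functions $F_1,\dots,F_r$ on $\mathbb R^n$ with $L$-Lipschitz gradients, and a point $x^0$ such that:*

*(a) the level set $\{x:F(x)\le F(x^0)\}$ lies within distance $R$ of $x^0$;*

*(b) for every choice of $h_0,\dots,h_{N-1}\ge0$, the iterates (2) satisfy*

$$\min_{0\le k\le N}u(x^k)\ge\frac{LR^2}{N^p},\qquad\min_{0\le k\le N}\|g(x^k)\|^2\ge\frac{L\,u(x^0)}{N^p}.$$

*Proof* Take the objectives (3) with the function $f$ of Section 3. The dimension is $O(T)$. By Lemma 3, the objectives are convex, and their gradients have a common Lipschitz constant $L_0=O(1)$.

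Since $f\ge0$, the inequality $F_r(x)\le F_r(0)$ implies

$$\|x\|\le4f(0)+1\le R_0:=\omega^9T .$$

Also $u(0)\le f(0)\le3\omega^8T$.

Lemma 1 and Proposition 2 give $g(x^k)=\hat g(x^k)$ for all $k\le N$. So (8) is the iteration (2), and

$$u(x^k)\ge T/2,\qquad\|g(x^k)\|\ge1/2 .$$

By (4), for large $N$,

$$\frac{u(x^k)}{L_0R_0^2}\ge\frac1{2L_0\omega^{18}T}\ge N^{-p},\qquad\frac{\|g(x^k)\|^2}{L_0u(0)}\ge\frac1{12L_0\omega^8T}\ge N^{-p}.$$

Finally, replace $F(x)$ by $(L/L_0)\kappa^2F(x/\kappa)$, where $\kappa=R/R_0$. This changes the constants to $L$ and $R$, rescales the iterates and the steplengths, and preserves both ratios. □

The problem in Theorem 1 does not depend on the steplengths. The bounds thus hold for every realization of a random rule. They also hold for rules that use arbitrarily many evaluations of $F$ and its derivatives, and for steplengths optimized in hindsight.

**Corollary 1** *Consider problems (1) with $r$ convex objectives, $L$-Lipschitz gradients, arbitrary dimension, and an initial level set within distance $R$ of $x^0$. Suppose that some rule for choosing $\alpha_k$ and $\beta_k$ in Algorithm 2.1 guarantees $\min_{k\le N}u(x^k)=O(LR^2N^{-p})$ on this class.*

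*(a) If $r\ge4$, then $p\le p_r$.*

*(b) If $r\ge7$, then $p\le81/65<\log_2(1+\sqrt2)$.*

*(c) If the same $p$ can be guaranteed for every $r$, even with rules and constants depending on $r$, then $p\le1$.*

*Proof* If $p>p_r$, apply Theorem 1 with an exponent strictly between $p_r$ and $p$. This proves (a). The other assertions follow because $p_r$ decreases to $1$ and $p_7=81/65$. □

## 5 Conclusions

For smooth convex problems with $r$ objectives, nonnegative steplengths can improve the dimension-independent exponent of PGM beyond $1$ by at most $O((2/3)^r)$. Seven objectives already exclude the rates known for one. For rules that remain in the initial level set, such as that of [7], two objectives exclude any improvement in order. A substantial worst-case speed-up with many objectives must therefore change the direction, as momentum does in [18].

These are worst-case statements. The dimension in Theorem 1 grows with $N$, and $N_0$ is very large. The theorem does not cover negative steps or a separate scaling of each gradient, as in [3].

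We have not shown that $p_r$ is the exact exponent. For $r\le4$, our argument does not improve the scalar lower bound of order $N^{-2}$ for unrestricted steplengths. It remains to decide whether some exponent above $1$ is attainable for each fixed $r\ge2$, and whether Theorem 1 has a strongly convex counterpart with a fixed number of objectives.
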